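\documentclass{scrartcl}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\ALG}{\textsc{Alg}\xspace}
\newcommand{\OPT}{\textsc{Opt}\xspace}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Randomized Online $b$-Matching for Large $b$:\\
Harder Than Paging, but Not Twice as Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the online $b$-matching problem, every rack of a datacenter may keep up to
$b$ optical links, and an algorithm pays for changing links and for requests
that find no link. Bienkowski, Fuchssteiner and Schmid determined the order of
the randomized competitive ratio by reductions to and from paging, and asked
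for tight bounds. The question is open even for the simplest variant,
connection caching, where such reductions place the ratio between $H_b$
and~$2H_b$.

We show that neither end is the answer. For large $b$, against an oblivious
adversary with the same degree bound, every randomized algorithm on at least
$b+2$ racks has ratio at least $(4/3-o(1))\ln b$. We complement this with a
centralized algorithm of ratio $(2\ln 2+o(1))\ln b$ on any number of racks. The
two constants, $1.333\ldots$ and $1.386\ldots$, differ by less than $4\%$.

Both bounds hold for connection caching. They hold for online $b$-matching when
requests on optical links are free and the cost of any other request is
positive, but negligible compared to that of a reconfiguration.
\end{abstract}

\section{Introduction}\label{sec:intro}

Optical switching lets a datacenter create a direct link between two racks while
they exchange much traffic, and reuse the ports once the traffic moves
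elsewhere. Ports are scarce and changing a link is expensive, so the choice of
links is an online optimization problem.

Seen from one rack, this problem is paging: its $b$ ports form a cache, and its
links are the pages. Bienkowski, Fuchssteiner and Schmid~\cite{BFS} used this
view in both directions. They ran a paging algorithm at every rack to get a
randomized algorithm whose ratio is logarithmic in $b$, and they embedded paging
in a star to get a logarithmic lower bound. They left open what the tight ratio
is.

The paging view leaves out one feature: removing a link frees a port at
\emph{two} racks. An offline algorithm can arrange that both racks profit from
almost every removal. The analysis of independent paging algorithms lets only
one of them profit. This paper asks how much of this factor of two an online
algorithm can recover.

\subsection{The model}

\paragraph{Input.}
There are $n$ racks, a degree bound $b$, and a reconfiguration cost $\alpha>0$.
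Each unordered pair~$e$ of racks has a routing cost $\ell_e>0$, for example its
distance in a fixed network. We write $\ell_{\max}=\max_e\ell_e$. The input is a
sequence of requested pairs.

\paragraph{Output and costs.}
An algorithm maintains a \emph{$b$-matching}, that is, a set of pairs, initially
empty, in which no rack occurs more than $b$ times. A request to $e$ is free if
$e$ is in the matching and costs $\ell_e$ otherwise. After each request, pairs
may be added or removed for $\alpha$ each.\footnote{The definition
in~\cite{BFS} charges $1$ for a request to a matched pair, while the proofs
there treat such a request as free. We follow the proofs. With the unit charge
and all $\ell_e\ge1$, our upper bound remains valid: use the costs $\ell_e-1$
and ignore pairs with $\ell_e=1$. Our lower bound uses that these requests are
free. With the unit charge, never reconfiguring is $\ell_{\max}$-competitive.}

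\paragraph{Online algorithms.}
A randomized online algorithm \ALG is $\rho$-competitive if
$\E[\ALG]\le\rho\cdot\OPT+\beta$ for every request sequence fixed in advance.
Here \OPT is the optimal offline cost under the same degree bound~$b$.
Throughout the paper, $\beta$ denotes a quantity that does not depend on the
request sequence. Its value may change from line to line.

\paragraph{Connection caching.}
In this older variant~\cite{CKZ99}, a requested pair must be brought into the
matching. Each addition costs $1$ and nothing else is charged. If all requests
contain one fixed rack, this is paging, whose randomized ratio is
$H_b=\ln b+O(1)$~\cite{FKLMSY,MS}. A reduction of Cohen, Kaplan and
Zwick~\cite{CKZ99} gives the ratio $2H_b$ in general. We know of no earlier
improvement of either leading constant.

\subsection{Our contributions}

We prove that the paging bound cannot be attained. Suppose that $n\ge b+2$ and
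that all routing costs are at least $\ell$, where $0<\ell\le4\alpha$. Then every
randomized algorithm has ratio at least
\[
  \frac43\cdot\Bigl(1+\frac{\ell}{2\alpha}\Bigr)\cdot
  \bigl(\ln b-\ln\ln b-O(1)\bigr).
\]
The hard input consists of uniformly random bursts of traffic among $b+2$ racks.

We also prove that this lower bound is nearly the truth. As $b\to\infty$, there
is an algorithm with ratio
\[
  \bigl(2\ln2+o(1)\bigr)\cdot\Bigl(1+\frac{\ell_{\max}}{2\alpha}\Bigr)\cdot\ln b
\]
for all $n$, $\alpha$ and routing costs. The two bounds are asymptotically
within $4\%$ of each other if $\ell_{\max}=o(\alpha)$, which is the regime that
motivates~\cite{BFS}. The same is true if all routing costs are equal and at
most $4\alpha$.

For connection caching, the interval $[1,2]$ for the leading constant shrinks to
$[4/3,\,2\ln2]$. Deterministically, connection caching and paging have the same
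ratio~$b$~\cite{CKZ00,ST}. It is therefore randomization that separates the two
problems.

We do not determine the exact constant. Our algorithm is centralized and needs a
very large~$b$, so it serves to locate the optimal ratio and is not meant for
deployment.

\subsection{Organization}

The algorithm is developed in \S\ref{sec:weights}--\S\ref{sec:ratio}. The lower
bound is in \S\ref{sec:lower} and can be read on its own. We discuss earlier
work and the ideas that we borrow in \S\ref{sec:related}, and open questions in
\S\ref{sec:conclusion}.

\section{Algorithm and Analysis}\label{sec:algorithm}

Most of this section is devoted to the following result.

\begin{theorem}\label{thm:upper}
For every $\eps>0$ there is $b_0$ such that, for all $b\ge b_0$ and all $n$,
$\alpha$ and routing costs, online $b$-matching has a randomized algorithm with
ratio $(2\ln2+\eps)(1+\ell_{\max}/(2\alpha))\ln b$.
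\end{theorem}

Our algorithm \ALG places \emph{marks} on pairs, and its matching consists of the
unmarked pairs. It has two layers. In a deterministic layer, racks run clocks
that raise the weights of their pairs. This yields a lower bound $Y$ on a
multiple of \OPT and a total weight increase $W$. A randomized layer then places
$N$ marks, about one per unit of weight. For parameters $\Lambda\approx\ln b$
and $D\ll\ln b$ defined below, we prove three inequalities:
\begin{align}
  Y &\le \tfrac{\Lambda+D}{2\alpha}\cdot\OPT+\beta, \label{eq:first}\\
  W &\le (2\ln2+O(\eps))\cdot Y+\beta, \label{eq:second}\\
  \E[N] &\le (1+O(\eps))\cdot W+O(\eps)\cdot Y+\beta. \label{eq:third}
\end{align}

We fix a sufficiently small $\eps>0$ and set $\zeta=\eps^3$. A further parameter
$\eta\in(0,1/4)$ is chosen last, as a function of $\eps$. We assume $b\ge1/\eta$
and set $\delta=\zeta/(b+1)$. The notation $O(\cdot)$ hides only absolute
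constants.

\subsection{The weight process}\label{sec:weights}

\paragraph{Loads and weights.}
Each pair $e$ has a \emph{load} $z_e\in[0,\Lambda]$. With $Z=\ln(\eta/\delta)$,
the load determines the \emph{weight} $p_e$ and an auxiliary value $x_e$:
\[
  p_e=\delta\exp(\min\{z_e,Z\}),\qquad
  x_e=\zeta\,(p_e-\delta)\exp(\zeta\max\{z_e-Z,0\}).
\]
We define $\Lambda$ as the load at which $x_e=1$. A pair is \emph{light} if
$z_e<Z$ and \emph{saturated} if $z_e=\Lambda$. Initially all pairs are
saturated. Note that $\delta\le p_e\le\eta$, and that whenever $p_e$ changes,
$x_e$ changes by at least $\zeta$ times as much.

\paragraph{Special requests and items.}
Let $D=\Lambda-Z+\ln(1/\zeta)$. Both $D$ and $|\Lambda-\ln b|$ are bounded in
terms of $\eps$ and $\eta$. As in~\cite{BFS}, we react only to some requests.
Every $R_e$-th request to $e$ is \emph{special}, where
$R_e=\lceil2\alpha D/(\Lambda\ell_e)\rceil$. A special request makes $e$ light,
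with new weight $\max\{\delta,\zeta p_e\}$. It lowers $z_e$ by at most $D$, and
it at least halves both $p_e-\delta$ and $x_e$.

Each special request to $e$ gives birth to an \emph{item} on $e$. The item dies
at the next special request to~$e$ or when $e$ stops being light, whichever comes
first. While alive it has weight $p_e$, which does not decrease. We let $P_u$ be
the total weight of the living items at rack~$u$.

\paragraph{Clocks.}
Let $d_u$ be the number of unsaturated pairs at $u$ minus $b$, and let $X_u$ be
the sum of $x_e$ over these pairs. Rack $u$ has a clock $y_u$. While it runs, the
loads of all unsaturated pairs at $u$ grow at the same rate as $y_u$. Only one
clock runs at a time. We let $W$ be the total increase of all weights, and
\[
  Y=\sum_u\int d_u\dd y_u .
\]

\paragraph{Epochs.}
The \emph{activity} of $u$ is the total variation of the values $x_e$ of all pairs
at $u$, plus the total variation of $d_u$. Each rack works in \emph{epochs}. If
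an epoch starts when $d_u=d\ge1$, it has \emph{size}
$k=\lfloor(1+\eps)d\rfloor$. It ends once the activity since its start reaches
$\eps d$. If this happens by a jump, the epoch ends just before the jump. The
epoch is \emph{passive} if $X_u\ge6d$ at its start, and \emph{active} otherwise.

During an epoch, $d_u$ and $X_u$ change by at most $\eps d$. Hence
\begin{equation}\label{eq:epoch}
  1\le d_u\le k\le(1+3\eps)d_u
  \qquad\text{and}\qquad \delta(b+d_u)\le\zeta d_u .
\end{equation}
In an active epoch we also have
\begin{equation}\label{eq:active}
  X_u\le7d \qquad\text{and}\qquad P_u\le\delta(b+d_u)+X_u/\zeta\le8k/\zeta .
\end{equation}

\paragraph{Responses.}
Consider an active epoch of $u$ and a set $S$ of items at $u$. Let $k\cdot a_S$ be
the weight that $S$ has gained through $y_u$ since the epoch started. Let
$k\cdot g_S$ be the weight that it has gained through other clocks in the same
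period. Integrating from the start of the epoch to the present, we define
\[
  J_S=\int \ee^{g_S}\dd a_S .
\]
We write $J_u$ for $J_S$ when $S$ is the set of currently living items at $u$.
Lemma~\ref{lem:ideal} will explain this definition: $J_u=1$ means that $u$ has
enough marks in an idealized random experiment.

After each special request, we repeat the following for as long as possible. We
take a rack $u$ that either has $d_u\ge1$ and no running epoch, or is in an
active epoch with $J_u<1$. In the first case, we start an epoch. If the epoch is
active, we run $y_u$ until the epoch ends or $J_u=1$. Such a run is a
\emph{response}. It is \emph{interrupted} if the epoch ends and \emph{complete}
otherwise. Deaths are accounted for before testing whether $J_u=1$.

Between special requests loads only grow, so there are finitely many deaths and
epochs. Every response is caused by a death or a new epoch, so the loop
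terminates. Births and other clocks do not change $J_u$, and deaths can only
lower it. Thus $a_S\le J_S\le1$ for every set $S$ of living items. The whole
process, including all death times, is determined by the input.

\begin{lemma}\label{lem:rare}
Let $K$ be the total size of all epochs. Both $K$ and the number of times that a
pair becomes saturated are at most $O(\eps^2)(W+Y)+\beta$.
\end{lemma}

\begin{proof}
The values $x_e$ of light pairs increase by $\zeta W$ in total. While $y_u$ runs,
those of the other pairs increase at total rate at most
$\zeta X_u=O(\zeta d_u)$. The total decrease exceeds the total increase by at
most $n^2$. Between a special request to $e$ and the next saturation of $e$, the
value $x_e$ grows by at least $1/2$. So the number of saturations and the total
activity are both $O(\zeta)(W+Y)+\beta$. Each finished epoch, with the jump that
ends it if there is one, accounts for activity at least $\eps d\ge\eps k/2$.
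Unfinished epochs have total size at most $2n^2$.
\end{proof}

\paragraph{Proof of inequality~\eqref{eq:first}.}
Consider the total load of the pairs outside the matching of \OPT. It lies in
$[0,\Lambda n^2]$. At least $d_u$ unsaturated pairs at $u$ are outside this
matching, so the clocks raise the total by at least $Y$. It drops by at most
$\Lambda$ when \OPT adds a pair, and by at most $D$ at a special request to a
pair $e$ that \OPT lacks. There are no other drops.

In the second case, look at the last $R_e$ requests to $e$. Either \OPT removed
$e$ between the first and the last of them, or it paid for all of them, at a cost
of at least $2\alpha D/\Lambda$. Thus $Y-\beta$ is at most $\Lambda$ times the
number of additions, plus $D$ times the number of removals, plus
$\Lambda/(2\alpha)$ times the routing cost of \OPT. The numbers of additions and
removals differ by at most $n^2$, and \eqref{eq:first} follows.\qed

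\subsection{Bounding the total weight}\label{sec:total}

The constant $2\ln2$ comes from the situation in which all clocks advance at the
same speed. We compare both racks and items with this situation. For $s\ge0$ let
\[
  A(s)=\ee^{-2s}\ln2,\qquad
  \varphi(s)=(1+A(s))\,\ee^{A(s)}-1,\qquad
  \Phi(s)=\int_0^s\varphi .
\]
Then $0<\varphi<3$ and $\Phi(\infty)=O(1)$. Substituting $A$ for $s$ gives
\begin{equation}\label{eq:half}
  \int_0^\infty\varphi(s)\,\ee^{-2s}\dd s
  =\frac1{2\ln2}\Bigl[A\ee^A-A\Bigr]_0^{\ln2}=\frac12 .
\end{equation}

\begin{lemma}\label{lem:convex}
Let $m:[0,\infty)\to[0,\infty)$ be non-increasing with bounded support, and let
$a(s)=\int_s^\infty m$. If $a\le m$ and $\int_0^\infty m\,\ee^{m-a}\le1$, then
$\int_0^\infty\varphi\,m\le\ln2$.
\end{lemma}

\begin{proof}
Let $I(s)=\int_s^\infty m\,\ee^{m-a}$ and $q=1-\ee^{a}(1-I)$. Then
$-q'=m(\ee^m-1+q)$ almost everywhere. Let $s_0$ be the right end of the support
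of $m$. The function $q$ vanishes from $s_0$ on, so by this equation it is
positive and decreasing on $[0,s_0)$. Since $m$ is non-increasing and $a\le m$,
\[
  q\le I\le\min\{1,m\ee^m\}\le\min\{1,4m\}.
\]
The function $r=\sqrt q$ is absolutely continuous. On $[0,s_0)$ it satisfies
$-r'=f(m,r)$, where
\[
  f(m,r)=\frac{h(m)}{2r}+\frac{mr}2,\qquad h(m)=m(\ee^m-1).
\]

We claim that $f$ is convex on the convex set
$\Omega=\{(m,r):r>0,\ r^2\le4m\}$. The function $\sqrt h$ is the product of $m$ and
$(\int_0^1\ee^{mt}\dd t)^{1/2}$. The second factor is log-convex, and both are
nonnegative, increasing and convex. So $\sqrt h$ is convex, which means
$2hh''\ge(h')^2$. Also $h'(m)\ge2m$. The Hessian of $2f$ has a positive diagonal,
and on $\Omega$ its determinant is
\[
  \frac{2hh''-(h'-r^2)^2}{r^4}\ \ge\ \frac{2h'-r^2}{r^2}\ \ge\ 0 .
\]
This proves the claim.

Now let $m_*=2A$, $r_*=\ee^A-1$ and $\lambda=1-\ee^{-A}$. The point $(m_*,r_*)$
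lies in $\Omega$, and there
\[
  f=2A\ee^A=-r_*',\qquad
  \frac{\partial f}{\partial m}=\frac{\varphi}{\lambda},\qquad
  \frac{\partial f}{\partial r}=-\frac{2A}{\ee^A-1}=\frac{\lambda'}{\lambda}.
\]
By convexity, $f$ lies above its tangent plane at this point, so
\[
  -r'\ \ge\ -r_*'+\frac{\varphi}{\lambda}(m-m_*)+\frac{\lambda'}{\lambda}(r-r_*).
\]
This also holds beyond $s_0$, where $m=r=0$, because $f(t,t)\to0$ as $t\to0$.
Rearranging gives $-(\lambda(r-r_*))'\ge\varphi\,(m-m_*)$. We integrate and use
$r(0)\le1=r_*(0)$ to get $\int\varphi\,m\le\int\varphi\,m_*$. By~\eqref{eq:half},
the last integral is $\ln2$.
\end{proof}

To prove~\eqref{eq:second}, we count one quantity in two ways. When the clock
$y_u$ adds weight $\mathrm{d}p$ to an item, this weight \emph{earns}
$\Phi(s)\dd p$, where $s$ is the further advance of $y_u$ until the item dies or
the input ends. Let $G$ be the total earnings. For an item with weight $p^0$ at
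birth and final weight~$p^1$, the clocks of its two racks advance by
$\ln(p^1/p^0)$ in total during its life. Our error term is
\[
  B=\sum_{\text{items}}p^0\ln(p^1/p^0).
\]

\paragraph{The error term.}
By~\eqref{eq:epoch}, items with $p^0=\delta$ contribute at most $\zeta Y$ to $B$.
The birth of any other item lowers a weight by $(1/\zeta-1)p^0$. Weights decrease
by at most $W+n^2$ in total, so these items satisfy
$\sum p^0\le2\zeta(W+n^2)$. Using $\ln t\le\sqrt{t-1}$ and the Cauchy--Schwarz
inequality, we see that they contribute at most
$\sum\sqrt{p^0(p^1-p^0)}\le\sqrt{2\zeta}\,(W+n^2)$. Hence
\begin{equation}\label{eq:B}
  B\le O(\eps)(W+Y)+\beta .
\end{equation}

\paragraph{Counting by items.}
Fix an item on $\{u,v\}$ and let $\sigma=\ln(p^1/p^0)$. At any moment of its life,
let $s_u$ and $s_v$ be the remaining advances of the two clocks, and let
$s=s_u+s_v$. Its weight is then $p^1\ee^{-s}$. The function
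$\Psi(s)=\int_0^s\Phi$ is convex, so $\Psi(s_u)+\Psi(s_v)\ge2\Psi(s/2)$.
Integrating by parts on both sides, we see that the item earns
\[
  p^1\int_0^\sigma\ee^{-s}\dd\bigl(\Psi(s_u)+\Psi(s_v)\bigr)
  \ \ge\ p^1\int_0^\sigma\ee^{-s}\,\Phi(s/2)\dd s .
\]
By~\eqref{eq:half}, the function $\ee^{-s}(\Phi(s/2)-1/2)$ has integral zero over
$[0,\infty)$. Its integral over $[0,\sigma]$ is therefore at least
$-\min\{\sigma/2,\Phi(\infty)\ee^{-\sigma}\}\ge-O(\sigma\ee^{-\sigma})$. So the item
earns at least $(p^1-p^0)/2-O(p^0\sigma)$, and
\begin{equation}\label{eq:items}
  G\ge W/2-O(B).
\end{equation}

\paragraph{Counting by racks.}
Fix a moment at which $y_u$ runs in an epoch of size $k$, and let $S$ be the set of
living items at $u$. Let $k\cdot m(s)$ be the weight that $S$ had when the running
clock $y_u$ was smaller by $s$. Items not yet born count as zero, and we set
$m(s)=0$ before the start of the epoch. The weight added by $y_u$ in this epoch
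is currently earning $k\int\varphi\,m$ per unit of~$y_u$.

The function $m$ is non-increasing, and $a(s)=\int_s^\infty m$ is the value that
$a_S$ had at that earlier moment. Let $k\mu$ be the total weight of the items of
$S$, each measured at its birth or at the start of the epoch, whichever is later.
Within the epoch we have $0\le m-a\le g_S+\mu$, and hence
$\int m\,\ee^{m-a}\le\ee^\mu J_S\le\ee^\mu$. So Lemma~\ref{lem:convex} applies to
$\ee^{-\mu}m$ and gives $\int\varphi\,m\le\ee^\mu\ln2$. We also have
$\int\varphi\,m\le3a_S\le3$. Together,
\[
  \int\varphi\,m\le\ln2+3\min\{\mu,1\}.
\]

We now integrate over $y_u$. Suppose that $y_u$ has advanced by $t$ in the epoch.
By~\eqref{eq:active}, the items born before the epoch contribute at most
$8\ee^{-t}/\zeta$ to $\mu$, and
$\int_0^\infty\min\{8\ee^{-t}/\zeta,1\}\dd t=1+\ln(8/\zeta)$. The other items
contribute at most $B$ to the sum of $\int k\mu\dd y_u$ over all epochs. After an
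epoch ends, the weight added in it by $y_u$ earns at most a further
$\Phi(\infty)\,k\,a_S=O(k)$. With~\eqref{eq:epoch}, we obtain
\begin{equation}\label{eq:racks}
  G\le(1+3\eps)\ln2\cdot Y+3B+O(K\ln(1/\zeta)).
\end{equation}

\paragraph{Proof of inequality~\eqref{eq:second}.}
Lemma~\ref{lem:rare} and \eqref{eq:B}--\eqref{eq:racks} give
$W\le2\ln2\cdot Y+O(\eps)(W+Y)+\beta$. For small $\eps$, this
implies~\eqref{eq:second}.\qed

\subsection{From weights to matchings}\label{sec:rounding}

A mark stays on its pair until the next special request to that pair. Every pair
is marked initially and whenever it becomes saturated. The unmarked pairs then
form a $b$-matching exactly if each rack $u$ has at least $d_u$ marked
unsaturated pairs. In an active epoch of size $k$, the rack employs $k$
\emph{agents}, each of which tries to hold one living marked item.

\paragraph{The ideal agent.}
We first describe how we would like an agent of $u$ to behave. It starts with
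nothing and obtains items in two ways.
\begin{itemize}
\item Suppose that a response of another rack $v$ ends during the epoch, and that
an item on $\{u,v\}$ gained weight $\Delta$ in it and is still alive. The agent
receives this item as a \emph{gift} an independent Poisson number of times, with
mean $\Delta/k$.
\item If the agent holds no living item at the end of a complete response of $u$,
it \emph{picks} a living item $e$ at $u$ with probability $p_e/P_u$.
\end{itemize}

\begin{lemma}\label{lem:ideal}
If an item survives a complete response of $u$ and gains weight $\Delta$ in it,
then the ideal agent picks it at the end of this response with probability
$\Delta/k$. Moreover, $P_u\ge k$ whenever $J_u=1$ between responses.
\end{lemma}

\begin{proof}
We show by induction that between responses, for every set $S$ of living items at
$u$,
\begin{equation}\label{eq:void}
  \Pr[\text{the agent holds no item of }S]=\ee^{-g_S}(1-J_S).
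\end{equation}
At the start, both sides are $1$. Births and deaths preserve the statement. A
response of another rack that raises $g_S$ by $t$ multiplies both sides by
$\ee^{-t}$.

Consider a complete response of $u$, with set of survivors $S^*$. For
$S\subseteq S^*$, the right side of~\eqref{eq:void} decreases by the increase of
$a_S$. For $S^*$ it reaches zero. So the agent picks with probability equal to
the increase of $a_{S^*}$. All weights in $S^*$ were multiplied by the same
factor. Hence the agent picks an item of $S$ with probability equal to the
increase of $a_S$. This proves~\eqref{eq:void} and the first claim.

If $J_u=1$, the agent surely holds a living item. The expected number of living
items that it holds is at most $a_S+g_S\le P_u/k$, where $S$ is the set of all
living items at $u$.
\end{proof}

An agent always picks after the first response of its epoch, if this response is
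complete. Lemma~\ref{lem:ideal} and~\eqref{eq:active} thus give the following
fact.
\begin{quote}
$(*)$ \emph{If the first response of an epoch is complete, every survivor gains
in it at least a fraction $\zeta/8$ of its resulting weight.}
\end{quote}

\paragraph{Epochs are short.}
Let $T$ be an active epoch of $u$. For another rack $v$, let $p(T,v)$ be the
largest weight of a living item on $\{u,v\}$ during $T$. For an active epoch $T'$
of $v$, let $p(T,T')$ be the largest such weight at the end of a complete response
at which both $T$ and $T'$ are running. Empty maxima are zero. We set
$M=30/\zeta^2$.

\begin{lemma}\label{lem:short}
Let $T$ be an active epoch of $u$ of size $k$.
\begin{enumerate}
\item[(a)] The sum of $p-\delta$ over the items living at $u$ during $T$, where $p$
is the item's largest weight in~$T$, is at most $Mk$.
\item[(b)] $\sum_v p(T,v)+\sum_{T'}p(T,T')\le Mk$, where $T'$ ranges over the active
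epochs of all other racks.
\end{enumerate}
Furthermore, the following holds for every item.
\begin{enumerate}
\item[(c)] For each active epoch of either of its racks, take the item's largest
weight as a survivor of a complete response of that epoch. These numbers sum to
at most $M\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_v$ be the total variation of the weight of $\{u,v\}$ during $T$. The bound
on the activity gives $\sum_vV_v\le k/\zeta$. A pair that is not light can become
light only by losing weight at least $\eta/2$. So $p(T,v)\le2V_v$ if the pair is
not light at the start of $T$. Otherwise, $p(T,v)$ is at most its starting weight
plus $V_v$. By~\eqref{eq:active}, $\sum_vp(T,v)\le10k/\zeta$.

For (a), every item other than the last one on its pair in $T$ is followed by a
special request in~$T$. That request lowers the weight by at least
$(p-\delta)/2$. So the sum is at most $\sum_v(2V_v+p(T,v))$.

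For (b), at most one epoch $T'$ of $v$ is running when $T$ starts, and it has
$p(T,T')\le p(T,v)$. Any other $T'$ with $p(T,T')>0$ has a complete first response
inside $T$. If $\{u,v\}$ is light after this response, then by $(*)$ the value
$p(T,T')$ is at most $1+8/\zeta$ times the variation of its weight in $T\cap T'$.
If it is not light, the same holds with factor $2$. So the sum is at most
$20k/\zeta+(1+8/\zeta)k/\zeta$.

For (c), by $(*)$ the successive nonzero numbers of one rack grow by a factor of
at least $1+\zeta/8$. They are at most $\eta$, so the total for both racks is at
most $2(1+8/\zeta)\eta$.
\end{proof}

A \emph{chain} is a sequence of random choices of items at $u$, within one active
epoch, with the following properties. Each choice is made when $P_u\ge k$ and the
previously chosen item is dead. Given the past, it is made proportionally to
weight from a set of living items of total weight at least $3P_u/4$. The picks of
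an ideal agent form a chain.

\begin{lemma}\label{lem:chain}
There is $C\ge1$, depending on $\eps$ but not on $\eta$, that bounds the first and
second moments of the length of any chain, conditioned on everything before its
first choice.
\end{lemma}

\begin{proof}
Call a choice \emph{long} if the living items that die no later than the chosen
one have current weight at least $P_u/2$. Death times are fixed by the input, so
each choice is long with conditional probability at least $1/4$. Suppose that a
long choice dies within the epoch. By~\eqref{eq:epoch}, the items that die after
this choice and before the next one contribute at least $k/2-\zeta k\ge k/4$ to
the sum in Lemma~\ref{lem:short}(a). So a chain has at most $4M+1$ long choices.
Its length is dominated by the waiting time for $\lceil4M+1\rceil$ successes of
probability $1/4$.
\end{proof}

\paragraph{Algorithm definition.}
By Lemma~\ref{lem:ideal}, ideal agents make at most $W$ picks in expectation.
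Paying separately for their gifts could double this number. Instead, the picks at
one end of a pair will serve as the gifts at the other end. The expectations
agree, but independence is lost. We limit the dependencies by passing gifts along
random levels.

Let $L=\lceil1/\eps\rceil$, and let $Q$ be a large integer chosen below. Every
agent gets an independent uniform \emph{level} in $\{0,\dots,L-1\}$. Suppose that
an agent $i$ of $u$ holds no living item at the end of a complete response of $u$.
It then performs \emph{trials} until one succeeds. A trial works as follows.
\begin{enumerate}
\item With probability $1-1/M$ it fails at once. Otherwise it draws a living item
$e$ at $u$ with probability $p_e/P_u$. Let $v$ be the other rack of $e$.
\item If $v$ is in an active epoch, the \emph{target} is a uniformly random agent
$j$ of this epoch. The trial succeeds if
$\mathrm{level}(j)\equiv\mathrm{level}(i)+1\pmod L$. If $v$ is not in an active
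epoch, the target is $v$ itself, and the trial succeeds with probability $1/L$.
\item On success, $i$ picks $e$ and marks it. If the target is an agent of nonzero
level, that agent receives $e$ as a gift.
\end{enumerate}
An agent may perform $Q$ trials in its epoch. If it needs more, it is
\emph{exhausted} and stops picking.

Agents of level $0$ \emph{buy} their gifts: they generate them as the ideal agent
does and place a mark for each. All other agents do the same for interrupted
responses. Agents take no notice of marks on items that they do not hold.

Finally, once all responses to a special request are over, we restore
feasibility. While some rack $u$ has more than $b$ unmarked pairs, it places a
\emph{backup} mark on one of them. Such a rack has $d_u\ge1$, so it is in an
epoch. In an active epoch, it chooses an unmarked living item proportionally to
$p_e$. In a passive epoch, it chooses an unmarked pair proportionally to $x_e$. We
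will see below that these choices exist.

\begin{lemma}\label{lem:real}
For every $\xi>0$ there is $Q=Q(\eps,\xi)$ such that the following holds whenever
$\eta$ is small enough in terms of $\eps$ and $\xi$. Every agent is exhausted with
probability at most $\xi$, and its expected number of picks exceeds that of the
ideal agent by at most $\xi$.
\end{lemma}

\begin{proof}
We sample the trials in advance, show that the resulting graph of dependencies
looks locally like a tree, and analyze the tree exactly.

\emph{Tickets.} Let $\pi_{i,t}(j)$ be the probability that a trial of agent $i$ at
response $t$ has target $j$, given that it does not fail at once. Let $i$ belong
to an epoch $T$ of size $k$. We put $w(i,j)=p(T,T')/(kk')$ for an agent $j$ of
another rack whose epoch $T'$ has size $k'$, and $w(i,v)=p(T,v)/k$ for a rack $v$.
Since $P_u\ge k$, we have $\pi_{i,t}\le w(i,\cdot)\le\eta$. By
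Lemma~\ref{lem:short}(b), the values $w(i,\cdot)$ sum to at most $M$. By symmetry,
$\sum_iw(i,j)\le M$ for every agent $j$.

Give each agent $i$ a list of $Q$ independent \emph{tickets}. A ticket points to
the target $j$ with probability $w(i,j)/M$, and nowhere with the remaining
probability. It also carries a uniform number $U\in[0,1]$ and the coin for
step~2. A trial at response $t$ reads the next ticket. If the ticket points to $j$
and $U\le\pi_{i,t}(j)/w(i,j)$, the trial has target $j$. Otherwise it fails at
once. This gives the trials their correct distribution.

The behavior of an agent of level $l$ is determined by its own randomness, the
levels of the agents to which its tickets point, and, if $l>0$, the behavior of
the agents of level $l-1$ with a ticket pointing to it. To determine it, we thus
follow tickets backwards for fewer than $L$ steps.

\emph{The tree.} The \emph{tree} of an agent $j$ is defined recursively. Its root
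is a copy of $j$ with fresh randomness. Each ticket of the root that points to an
agent leads to a new leaf with a fresh uniform level. For each agent $i$ and each
$c\le Q$, the root has an independent Poisson number of children of type $(i,c)$,
with mean $w(i,j)/M$. Such a child is the root of an independent tree of $i$,
except that its $c$-th ticket points to its parent. A node has at most $Q$ leaves
and, in expectation, at most $Q$ children. So the expected size of the tree up to
depth $L$ is bounded in terms of $Q$ and $L$.

Explore the real tickets backwards from $j$, one agent at a time. In each step,
reveal the agent's own tickets and all tickets pointing to it. Suppose that at
most $H$ agents have been met, none of them twice, and that $H\eta\le1/2$. The
unrevealed tickets are independent, each conditioned only on avoiding the
explored agents. The next step differs from the corresponding step in the tree in
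three ways.
\begin{itemize}
\item The conditioning changes ticket probabilities by a factor $1+O(H\eta)$. This
costs $O(QH\eta)$ in total variation distance.
\item Incoming tickets are Bernoulli variables and not Poisson variables. Their
means are at most $\eta$ and sum to at most $Q$, so this costs $O(Q\eta)$.
\item Some agent may be met a second time. In either model, this has probability
$O((QH+Q^2)\eta)$.
\end{itemize}
Newly met agents have fresh levels and fresh bought gifts. So the exploration and
the tree can be coupled to agree up to depth $L$, except with probability
$O(Q^2H^2\eta)$ plus the probability that this part of the tree has more than $H$
nodes. Take $H=\lfloor\eta^{-1/3}\rfloor$. For fixed $Q$ and $L$, the error tends
to zero with $\eta$, uniformly over inputs and agents. An agent makes at most $Q$
picks, so it suffices to prove the lemma for the root of the tree, with $\xi/2$ in
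place of $\xi$.

\emph{Analysis of the tree.} Each trial of a root succeeds with probability
$1/(ML)$, and a successful trial picks $e$ with probability $p_e/P_u$. Its picks
therefore form a chain. Let $\nu^l_{i,t}$ be the probability that the root of the
tree of $i$, given that it has level $l$, picks at response $t$. Let $\nu_{i,t}$
be this probability for the ideal agent.

Let the root $j$ have level $l>0$. A child of type $(i,c)$ gives it a gift at
response $t$ exactly if the child has level $l-1$, reads ticket $c$ at $t$, and
finds $U\le\pi_{i,t}(j)/w(i,j)$. Whether the ticket is read at $t$ does not depend
on its content. Children are independent, and each gives at most one gift to the
root. So the numbers of gifts at the complete responses $t$ are independent
Poisson variables, with means
\[
  \sum_{i}\sum_{c\le Q}\frac{\pi_{i,t}(j)}{ML}
  \Pr[\text{a root $i$ of level $l-1$ reads ticket $c$ at $t$}]
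  =\sum_i\pi_{i,t}(j)\,\nu^{l-1}_{i,t}.
\]
With $\nu_{i,t}$ in place of $\nu^{l-1}_{i,t}$, these are exactly the means for the
ideal agent, by Lemma~\ref{lem:ideal}.

Let $\theta_l$ be the supremum, over all agents, of the total variation distance
between the behavior of a root of level $l$ and that of the ideal agent. We count
exhaustion as a difference. By Lemma~\ref{lem:chain} and the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:nu}
  \sum_t|\nu^l_{i,t}-\nu_{i,t}|\le2\sqrt{C\theta_l}.
\end{equation}
Since $\sum_iw(i,j)\le M$, the gifts of a root of level $l>0$ can be coupled with
the ideal gifts, except with probability $2M\sqrt{C\theta_{l-1}}$. With equal
gifts, the two agents can differ only through exhaustion. The ideal agent would
need at most $MLC$ trials in expectation. By Markov's inequality,
\[
  \theta_0\le MLC/Q,\qquad \theta_l\le2M\sqrt{C\theta_{l-1}}+MLC/Q .
\]
The numbers $M$, $L$ and $C$ depend only on $\eps$. So
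$\theta_0,\dots,\theta_{L-1}$ tend to zero as $Q\to\infty$, and the lemma follows
from~\eqref{eq:nu}.
\end{proof}

We apply Lemma~\ref{lem:real} with $\xi=1/C$ and count the marks of each kind.
The total $N$ includes repeated marks on the same pair.

\paragraph{Marks of agents.}
There are at most $K$ agents. By Lemmas~\ref{lem:ideal} and~\ref{lem:real}, they
make at most $W+K$ picks in expectation. Agents of level $0$ buy at most $W/L$
gifts in expectation. An epoch has at most one interrupted response, whose
survivors gain weight at most $k\,a_S\le k$. So interrupted responses cause at
most $K$ further purchases in expectation.

\paragraph{Backup marks in passive epochs.}
When a backup mark is needed, fewer than $d_u\le2d$ unsaturated pairs at $u$ are
marked. The values $x_e$ of the unmarked pairs then sum to at least $3d$. Those of
the pairs that get a special request later in the epoch sum to at most $2\eps d$,
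because such a request at least halves $x_e$. So the new mark lasts until the end
of the epoch with probability at least $1/2$.

At most $b+k$ pairs at $u$ are ever unsaturated in the epoch, and more than $b$ of
them are unmarked whenever a backup mark is needed. So at most $k$ backup marks
last until the end. The expected number of backup marks in the epoch is therefore
at most $2k$.

\paragraph{Backup marks in active epochs.}
When a backup mark is needed, we have $J_u=1$ and thus $P_u\ge k$. Fewer than $k$
living items at $u$ are marked, so the unmarked ones have weight at least
$(1-\eta)P_u\ge3P_u/4$. Every agent that is not exhausted held a living item after
the last response of $u$. This item is still alive. Indeed, it gained weight in
that response, so its death would have lowered $J_u$ and caused another response.

Call it a \emph{collision} when an agent marks an item that is already marked. Let
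$F$ be the number of exhausted agents of the epoch plus the number of collisions
at $u$ during the epoch. Each mark hands its item to at most one agent of $u$, and
a backup mark is always the first mark of its item. Suppose that $c$ items that
$u$ chose as backups in this epoch are alive. Then at least $k+c-F$ distinct
living items at $u$ are marked. So a new backup mark is needed only if $c<F$.

Assign each backup to the lowest-numbered chain that has no living item. At most
$F$ chains are started. By Lemma~\ref{lem:chain}, the epoch has at most
$C\cdot\E[F]$ backup marks in expectation.

It remains to count collisions. Condition on everything up to the first mark of an
item $e$. An epoch has at most $kQ$ trials, each of which draws $e$ with
probability at most $p_e/k$. By Lemma~\ref{lem:short}(c), the item is later picked
at most $QM\eta$ times in expectation. It is bought at most $\eta$ times in
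expectation. So the expected number of collisions is at most
$(QM+1)\eta\,\E[N]$, and each collision is counted at two racks.

\paragraph{Proof of inequality~\eqref{eq:third}.}
We add these bounds and the marks on saturated pairs. By Lemma~\ref{lem:rare},
\[
  \E[N]\le(1+\eps)W+O(\eps^2)(W+Y)+2C(QM+1)\eta\,\E[N]+\beta .
\]
We now choose $\eta$ small enough for Lemma~\ref{lem:real} and for
$2C(QM+1)\eta\le\eps$. Since $\E[N]$ is finite on a finite input,
\eqref{eq:third} follows.\qed

\subsection{Competitive ratio}\label{sec:ratio}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The backup rule ensures that the unmarked pairs form a $b$-matching. A mark on $e$
is responsible for at most one removal, one addition and $R_e$ paid requests. So
it costs at most
\[
  2\alpha+R_e\ell_e\le2\alpha(1+D/\Lambda)+\ell_{\max}.
\]
By \eqref{eq:first}--\eqref{eq:third},
\[
  \E[\ALG]\le(2\ln2+O(\eps))
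  \Bigl(1+\frac D\Lambda+\frac{\ell_{\max}}{2\alpha}\Bigr)(\Lambda+D)\cdot\OPT+\beta .
\]
As $\eta$ depends only on $\eps$, both $D$ and $|\Lambda-\ln b|$ are bounded in
terms of $\eps$. Taking $b$ large and rescaling $\eps$ completes the proof.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

Among $b+2$ racks, every rack must leave at least one of its pairs unmatched. An
offline algorithm can let the unmatched pairs form an almost perfect matching. An
online algorithm that tries the same needs two removals whenever one of them is
requested. It can avoid this only by leaving more pairs unmatched, and then it
misses more often.

\begin{theorem}\label{thm:lower}
Let $n\ge b+2$ and $0<\ell\le4\alpha$, and assume that $\ell_e\ge\ell$ for all pairs
$e$. Every randomized algorithm for online $b$-matching has competitive ratio at
least $\frac43(1+\ell/(2\alpha))(\ln b-\ln\ln b-O(1))$.
\end{theorem}

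\begin{proof}
We may assume that $b$ is large. Fix a set $U$ of $m=b+2$ racks, and let
$q=4\ln m/m$ and $\tau=\ln(1/q)$. A \emph{block} requests an independent uniformly
random pair within $U$, and repeats it $\lceil8\alpha/\ell\rceil$ times in total.
A \emph{phase} consists of an independent Poisson number of blocks, with mean
$\binom m2\tau$. The input is a long sequence of phases. By averaging over the
random choices of the algorithm, it suffices to compare the expected costs per
phase of a deterministic online algorithm and of an offline one.

\paragraph{Online cost.}
Let $\lambda=(\ell+2\alpha)/(6\alpha)$. Then $\lambda\le1$ and
$\ell+2\alpha(1-\lambda)=4\alpha\lambda$. We charge $2\alpha\lambda$ per removal and
$2\alpha(1-\lambda)$ per addition. This changes the total cost by at most
$\alpha n^2$.

Let $H$ be the graph of unmatched pairs within $U$ just before a block. It has no
isolated rack. For $e\in H$, let $c(e)$ be the number of its endpoints of degree
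one in $H$. Suppose that the block requests $e\in H$. If the algorithm does not
add $e$, it pays at least $8\alpha$. If it does, it pays for a request, an addition
and at least $c(e)$ removals. Indeed, an endpoint of degree one already has $b$
matched pairs, and no pair other than $e$ contains both endpoints. In both cases
the charge is at least $2\alpha\lambda(2+c(e))$. Now
\[
  \sum_{e\in H}(2+c(e))
  =\sum_{u\in U}\bigl(\deg_H(u)+\mathbf 1[\deg_H(u)=1]\bigr)\ge2m .
\]
The requested pair is independent of $H$. So the expected charge per phase is at
least
\[
  4\alpha\lambda m\tau=\tfrac23(\ell+2\alpha)\,m\tau .
\]

\paragraph{Offline cost.}
The pairs within $U$ that are not requested in a phase form a random graph with
independent edges of probability $q$. We build a matching in this graph greedily.
We take a remaining rack, match it to a remaining neighbor if it has one, and
discard the one or two racks involved. When $r$ other racks remain, the rack
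stays unmatched with probability $(1-q)^r$. Each value of $r$ occurs at most once,
so at most $1/q$ racks stay unmatched in expectation.

If the graph has no isolated rack, we add one edge for each unmatched rack. This
gives an edge cover whose size is $m/2$ plus half the number of unmatched racks.
Just before the phase, the offline algorithm switches to all pairs within $U$
outside this cover. They form a $b$-matching that serves the phase for free. Each
pair of the cover accounts for at most one removal and one later addition.

If there is an isolated rack, the offline algorithm adds the requested pair before
each block, with at most two removals, and undoes this afterwards. The expected
number of blocks per phase that are handled in this way is at most
$m(1-q)^{m-1}\binom m2\tau=O(1)$. Apart from an initial constant, the expected
offline cost per phase is thus at most
\[
  \alpha\bigl(m+1/q+O(1)\bigr)=\alpha m\bigl(1+O(1/\ln m)\bigr).
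\]
Since $\tau=\ln b-\ln\ln b-O(1)$, dividing the two costs gives the theorem.
\end{proof}

\begin{corollary}\label{cor:connection}
As $b\to\infty$, the optimal randomized ratio of connection caching on any
$n\ge b+2$ racks lies between $(4/3-o(1))\ln b$ and $(2\ln2+o(1))\ln b$.
\end{corollary}

\begin{proof}
For the lower bound, repeat the last proof with $\alpha=1/2$, $\ell=0$ and blocks
of one request. The case in which the requested pair is not added cannot occur.

For the upper bound, simulate \ALG with $\alpha=1/2$ and all $\ell_e=\eps$,
replacing each request by $\lceil3/\eps\rceil$ copies. The optimum of the
simulated input is at most that of the original input plus a constant. We follow
the matching of \ALG, and the number of additions is at most its reconfiguration
cost plus a constant. If the requested pair is never matched during its copies,
we add it temporarily and then restore the matching. This takes at most three
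additions, while \ALG pays at least $3$ for routing. Theorem~\ref{thm:upper} now
gives the claim, as $\eps$ is arbitrary.
\end{proof}

\section{Related Work}\label{sec:related}

Bienkowski, Fuchssteiner, Marcinkowski and Schmid~\cite{BFMS} introduced online
$b$-matching for reconfigurable networks and proved deterministic bounds that are
linear in $b$. The randomized bounds of~\cite{BFS} are
$O((1+\ell_{\max}/\alpha)\log b)$ and $\Omega(\log b)$, with constants that were not
optimized. That paper also treats an offline algorithm with a smaller degree
bound, which we do not consider. Our special requests are taken from it, with a
different period.

Connection caching is due to Cohen, Kaplan and Zwick~\cite{CKZ99}, who showed how
to use paging algorithms for it at the loss of a factor of two. They later removed
this loss for deterministic algorithms~\cite{CKZ00}. Albers~\cite{Albers} studied
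connections with different costs. Sadeh and Kaplan~\cite{SK} require the links to
be partitioned into $b$ matchings and charge for moving a link between them. In
that more restrictive model the ratio must grow with $n$, whereas our separation
from paging uses only the degree bound.

Several of our tools have precedents. Uniformly random requests are the classical
hard input for randomized paging, whose ratio was determined
in~\cite{FKLMSY,MS}. Our clocks play the role of the dual variables of the paging
linear program~\cite{Young}. Weights that grow exponentially in these variables
come from Bansal, Buchbinder and Naor~\cite{BBN}. Sharing the earnings of an item
between its endpoints is in the spirit of the analysis of online bipartite
matching by Devanur, Jain and Kleinberg~\cite{DJK}. Kulkarni et al.~\cite{KLSST}
used locally treelike samples and recurrences on trees for online edge coloring.
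They need errors to contract along the tree. We do not, because the random levels
bound its depth.

\section{Conclusion}\label{sec:conclusion}

For large $b$, a randomized online algorithm can recover much of the factor of two
that is lost by treating racks as independent caches, but it cannot recover all of
it. The exact leading constant remains open.

The two proofs suggest where to look. The counting step of the lower bound is
tight only if every rack has one or two unmatched pairs. Our agents, in contrast,
pick an item without regard to how many marks its other rack already has. It would
be interesting to know whether using this information achieves $4/3$ on all
inputs, and how much communication between racks is needed to get below~$2$.

\begin{thebibliography}{99}

\bibitem{Albers} S.~Albers. On generalized connection caching.
\emph{Theory of Computing Systems}, 35(3), 2002.

\bibitem{BBN} N.~Bansal, N.~Buchbinder, and J.~Naor. A primal-dual randomized
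algorithm for weighted paging. \emph{Journal of the ACM}, 59(4), 2012.

\bibitem{BFMS} M.~Bienkowski, D.~Fuchssteiner, J.~Marcinkowski, and S.~Schmid.
Online dynamic b-matching with applications to reconfigurable datacenter
networks. arXiv:2006.10692, 2020.

\bibitem{BFS} M.~Bienkowski, D.~Fuchssteiner, and S.~Schmid. Optimizing
reconfigurable optical datacenters: The power of randomization.
arXiv:2209.01863, 2022.

\bibitem{CKZ99} E.~Cohen, H.~Kaplan, and U.~Zwick. Connection caching. In
\emph{Proc.\ STOC}, 1999.

\bibitem{CKZ00} E.~Cohen, H.~Kaplan, and U.~Zwick. Connection caching under various
models of communication. In \emph{Proc.\ SPAA}, 2000.

\bibitem{DJK} N.~R. Devanur, K.~Jain, and R.~D. Kleinberg. Randomized primal-dual
analysis of RANKING for online bipartite matching. In \emph{Proc.\ SODA}, 2013.

\bibitem{FKLMSY} A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and
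N.~E. Young. Competitive paging algorithms. \emph{Journal of Algorithms}, 12(4),
1991.

\bibitem{KLSST} J.~Kulkarni, Y.~P. Liu, A.~Sah, M.~Sawhney, and J.~Tarnawski. Online
edge coloring via tree recurrences and correlation decay. arXiv:2111.00721, 2021.

\bibitem{MS} L.~A. McGeoch and D.~D. Sleator. A strongly competitive randomized
paging algorithm. \emph{Algorithmica}, 6, 1991.

\bibitem{SK} Y.~Sadeh and H.~Kaplan. Caching connections in matchings. In
\emph{Proc.\ ICALP}, 2024. arXiv:2310.14058.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. Amortized efficiency of list update and
paging rules. \emph{Communications of the ACM}, 28(2), 1985.

\bibitem{Young} N.~E. Young. On-line caching as cache size varies. In
\emph{Proc.\ SODA}, 1991.

\end{thebibliography}

\end{document}
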